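# Weight Decay is a Convex Penalty plus a Sum of Squares: A Short Proof of the Exact Convex Formulation for Two-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Pilanci and Ergen that training a two-layer ReLU network with weight decay is equivalent to a finite dimensional convex program. The proof rests on one identity: at every choice of weights, the training objective equals the convex objective at an explicit feasible point plus a sum of squares. Both directions of the equivalence follow from it, without duality, an auxiliary training problem, or a normal form for networks. We obtain the original width threshold, defined through measures, by the same calculation with integrals. Moreover, the identity describes all optimal networks of every width.

## 1. Introduction

In this paper, we prove the main theorem of Pilanci & Ergen (2020) by completing a square. The argument is self-contained. Its only outside ingredients are the extreme value theorem and, for the width threshold, the Hahn decomposition of a signed measure.

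### 1.1. Related work and overview

The original proof rescales the network into an $\ell_1$ penalized problem and passes to a semi-infinite dual. It then dualizes the constraint on each activation region, and dualizes the result using Slater's condition and Sion's minimax theorem.

Two later arguments work directly with the weights. Wang, Lacotte & Pilanci (2022) reduce networks to a "minimal" form by scaling, aligning and merging neurons, and map minimal networks into the convex program. Mishkin, Sahiner & Pilanci (2022, Theorem 2.1) give the simplest proof we know, and it remains in use (Yin & Lesage-Landry, 2026). They show that training is equivalent to a mixed-integer problem, take a global minimizer of that problem, show that its neurons can be merged by activation pattern, and compare the result with the convex program. Both papers define the width threshold through the convex program. Matching it to the threshold of the original theorem is a further step.

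Our proof replaces these successive reductions by an equation that holds for the network as given. Several of its ingredients are borrowed:

- The map (5) from networks to convex variables is the one that Wang et al. (2022) apply to minimal networks. The reverse map (8) is due to Pilanci & Ergen (2020).
- Summarizing a measure by its first moments on activation regions is an idea used by de Dios & Bruna (2020).
- Trading squared weights for a norm is classical, both for networks (Neyshabur et al., 2014) and in the factorization formula for the nuclear norm (Recht et al., 2010). The square we complete is the slack in the one-column case of that formula.

Our contribution is the identity (6) and its use as the whole proof, which to our knowledge have not appeared before.

Fix data $X\in\mathbb R^{n\times d}$, labels $y\in\mathbb R^n$ and $\beta>0$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_2$ for its closed unit ball in $\mathbb R^d$, and $(\cdot)_+$ for the entrywise positive part. Let $\ell(\hat y)=\frac12\|\hat y-y\|^2$. A network $\theta=\{(u_j,\alpha_j)\}_{j=1}^m$, with $u_j\in\mathbb R^d$ and $\alpha_j\in\mathbb R$, has training objective

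$$
L(\theta)=\ell\Big(\sum_{j=1}^m (Xu_j)_+\alpha_j\Big)+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big). \tag{1}
$$

Let $p_m^*$ be its infimum over networks with $m$ neurons. The infinite width objective is

$$
T(\mu)=\ell\Big(\int_{\mathcal B_2}(Xu)_+\,d\mu(u)\Big)+\beta\|\mu\|_{TV}, \tag{2}
$$

where $\mu$ is a finite signed Borel measure on $\mathcal B_2$ and $\|\mu\|_{TV}=|\mu|(\mathcal B_2)$. In each objective, we call the argument of $\ell$ the *prediction*.

## 2. Completing the Square for Two-layer Networks

Let $D_1,\dots,D_P$ be the distinct matrices $\mathrm{Diag}(1[Xu\ge0])$, $u\in\mathbb R^d$, and define the closed convex cones

$$
C_i=\{u:(2D_i-I_n)Xu\ge0\}.
$$

Every $u$ lies in the cone of its own pattern. Reading the inequalities row by row shows that $(Xu)_+=D_iXu$ for all $u\in C_i$.

We list each cone twice, once for each output sign. For $1\le i\le P$, put $D_{P+i}=D_i$, $C_{P+i}=C_i$, $s_i=1$ and $s_{P+i}=-1$. A tuple of *blocks* $z=(z_1,\dots,z_{2P})$ is *feasible* if $z_k\in C_k$ for all $k$. We write $\|z\|_0$ for the number of nonzero blocks, and set

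$$
G(z)=\ell\Big(\sum_{k=1}^{2P}s_kD_kXz_k\Big)+\beta\sum_{k=1}^{2P}\|z_k\|. \tag{3}
$$

A neuron $(u,\alpha)$ *fits* block $k$ if $u\in C_k$ and $\alpha=s_k|\alpha|$. Every neuron fits at least one block, and whenever it fits block $k$,

$$
(Xu)_+\alpha=s_kD_kX\,(|\alpha|u). \tag{4}
$$

**Lemma 1.** *Let $\theta$ be any network. Assign each neuron to one block that it fits, and let $J_k$ index the neurons assigned to block $k$. Define*

$$
z_k=\sum_{j\in J_k}|\alpha_j|u_j, \tag{5}
$$

*and choose unit vectors $e_k$ with $z_k=\|z_k\|e_k$. Then $z$ is feasible and*

$$
\boxed{\;L(\theta)=G(z)+\frac\beta2\sum_{k=1}^{2P}\sum_{j\in J_k}\big\|\,u_j-|\alpha_j|e_k\big\|^2.\;} \tag{6}
$$

*Proof.* Since $C_k$ is a convex cone, $z_k\in C_k$. By (4), $\theta$ and $z$ have the same prediction. Expanding the squares gives

$$
\frac12\sum_{j\in J_k}\big\|u_j-|\alpha_j|e_k\big\|^2=\frac12\sum_{j\in J_k}\big(\|u_j\|^2+\alpha_j^2\big)-e_k^Tz_k ,
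$$

and $e_k^Tz_k=\|z_k\|$. Multiply by $\beta$ and sum over $k$. ∎

### 2.1. A geometric insight: imbalance and misalignment

The relation to earlier proofs can be seen by splitting each square in (6):

$$
\big\|u_j-|\alpha_j|e_k\big\|^2=\big(\|u_j\|-|\alpha_j|\big)^2+2|\alpha_j|\big(\|u_j\|-e_k^Tu_j\big).
$$

The first term is the imbalance between a neuron's two layers, which earlier proofs remove by rescaling. The second is its misalignment with its block, which they remove by merging. A single square accounts for both, so neither operation has to be performed. Zero weights, boundary neurons and cancellation inside a block need no separate treatment.

## 3. Exactness of the Finite Dimensional Convex Program

With $z=(v_1,\dots,v_P,w_1,\dots,w_P)$, minimizing $G$ over feasible tuples is the convex program of Pilanci and Ergen:

$$
\begin{aligned}
g^*=\min_{\{v_i,w_i\}}\ &\frac12\Big\|\sum_{i=1}^PD_iX(v_i-w_i)-y\Big\|^2+\beta\sum_{i=1}^P\big(\|v_i\|+\|w_i\|\big)\\
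\text{s.t. }\ &(2D_i-I_n)Xv_i\ge0,\quad(2D_i-I_n)Xw_i\ge0\quad\forall i.
\end{aligned}\tag{7}
$$

As in their paper, let $m^*$ be the smallest number of Dirac deltas in a minimizer of (2). Our proof also shows that a finitely supported minimizer exists.

**Theorem 1** (Pilanci & Ergen, 2020). *The minimum in (7) is attained, and the following hold.*

**(a)** *$p_m^*=g^*$ for every $m\ge m^*$.*

**(b)** *For any optimal solution $\{v_i^*,w_i^*\}$ of (7), the neurons*

$$
\Big(\frac{v_i^*}{\sqrt{\|v_i^*\|}},\ \sqrt{\|v_i^*\|}\Big)\ \text{ for }v_i^*\ne0,\qquad
\Big(\frac{w_i^*}{\sqrt{\|w_i^*\|}},\ -\sqrt{\|w_i^*\|}\Big)\ \text{ for }w_i^*\ne0 \tag{8}
$$

*form a network with objective $g^*$. This network is optimal among networks of all widths.*

**(c)** *If the optimal solution has the fewest nonzero blocks, this network has exactly $m^*$ neurons:*

$$
m^*=\#\{i:v_i^*\ne0\}+\#\{i:w_i^*\neq0\}.
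$$

**Remark 3.1.** The formula in (c) must be read for a sparsest solution, in line with the minimum cardinality convention of the original paper. For example, take $X=I_2$ and $y=(1+\beta,0)^T$. A feasible $z$ with prediction $\hat y$ satisfies

$$
G(z)\ge\tfrac12(\hat y_1-1-\beta)^2+\beta\hat y_1=\tfrac12(\hat y_1-1)^2+\beta+\tfrac12\beta^2 .
$$

The vector $(1,0)^T$ lies in the cones of both $\mathrm{Diag}(1,1)$ and $\mathrm{Diag}(1,0)$. Placing it in one of the two corresponding blocks $v_i$, or half of it in each, attains $\beta+\frac12\beta^2$. Thus optimal solutions can have different numbers of nonzero blocks.

**Remark 3.2.** The form of $\ell$ is used only to show that $G$ has a feasible minimizer. Theorem 1 therefore holds for any loss for which such a minimizer exists, including every continuous loss that is bounded below. This covers the extension to general convex losses in the appendix of the original paper.

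We prove Theorem 1 in Section 5.

## 4. Networks of Arbitrary Width

Since (6) is an equality, it also describes the optimal and nearly optimal networks, including those with fewer than $m^*$ neurons. The following result is proved in Appendix A.1 and is not needed for Theorem 1.

**Corollary 2.** *For every width $m$,*

$$
p_m^*=\min\{G(z):z\text{ feasible},\ \|z\|_0\le m\}. \tag{9}
$$

*A network of width $m$ is optimal if and only if the tuple (5) solves (9) and $u_j=|\alpha_j|e_k$ for all $k$ and all $j\in J_k$. More generally, if $L(\theta)\le p_m^*+\varepsilon$, then*

$$
G(z)\le p_m^*+\varepsilon\qquad\text{and}\qquad\sum_k\sum_{j\in J_k}\big\|u_j-|\alpha_j|e_k\big\|^2\le\frac{2\varepsilon}{\beta}.
$$

For $m\ge m^*$, this recovers the theorem of Wang et al. (2022) that all optimal networks arise from (8) by splitting and permuting neurons.

## 5. Proof of the Main Result (Theorem 1)

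The feasible set is closed and contains $0$. The function $G$ is continuous and satisfies $G(z)\ge\beta\sum_k\|z_k\|$. Hence $g^*$ is attained. Let $\kappa$ be the least value of $\|z\|_0$ among optimal solutions.

**Optimal values and optimal networks.** By (6), every network satisfies $L(\theta)\ge g^*$.

Now let $z^*$ be optimal. The neuron that (8) builds from a nonzero block $z_k^*=\|z_k^*\|e_k$ is

$$
(u,\alpha)=\sqrt{\|z_k^*\|}\;(e_k,s_k).
$$

It fits block $k$, and we assign it there. Since $|\alpha|u=z_k^*$ and $u=|\alpha|e_k$, the map (5) returns $z^*$ and every square in (6) vanishes. This network therefore has objective $g^*$, and appending zero neurons does not change that value. We have proved the theorem with $\kappa$ in place of $m^*$.

**The threshold.** It remains to show that $m^*=\kappa$. Let $\mu$ be any measure in (2). By the Hahn decomposition, $d\mu=\alpha\,d|\mu|$ for a Borel function $\alpha:\mathcal B_2\to\{\pm1\}$. Let $J_k$ be the set of $u\in\mathcal B_2$ for which $k$ is the first block that $(u,\alpha(u))$ fits. These Borel sets partition $\mathcal B_2$. As in (5), put

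$$
z_k=\int_{J_k}u\,d|\mu|(u)=\|z_k\|e_k,\qquad\|e_k\|=1 .
$$

Integrating the inequalities that define $C_k$ shows that $z$ is feasible. Integrating (4) shows that $z$ and $\mu$ have the same prediction. Hence

$$
T(\mu)=G(z)+\beta\sum_k\int_{J_k}\big(1-e_k^Tu\big)\,d|\mu|(u)\ \ge\ G(z)\ \ge\ g^*. \tag{10}
$$

Take an optimal $z^*$ with $\kappa$ nonzero blocks. The measure

$$
\mu^*=\sum_{k:\,z_k^*\ne0}s_k\|z_k^*\|\,\delta_{z_k^*/\|z_k^*\|}
$$

has the same prediction as $z^*$ and total variation at most $\sum_k\|z_k^*\|$. Thus $T(\mu^*)\le g^*$, and by (10), $\mu^*$ minimizes $T$ with value $g^*$. So $m^*$ is well defined and $m^*\le\kappa$.

Conversely, take a minimizer $\mu$ with $m^*$ Dirac deltas. Its tuple $z$ is optimal by (10). At most $m^*$ of the disjoint sets $J_k$ carry mass, so $\kappa\le\|z\|_0\le m^*$. ∎

## 6. Concluding Remarks

The weight decay objective of a two-layer ReLU network exceeds the convex objective by an explicit sum of squares. The lower bound on the training cost holds because squares are nonnegative, and the neurons (8) attain it because they make the squares vanish. The theorem is that of Pilanci and Ergen, and the size of their convex program is unchanged. Their approach also yields a bound on $m^*$ and a strong duality statement. Our proof needs neither, and Appendices A.2 and A.3 recover both directly.

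## References

de Dios, J. and Bruna, J. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.

Mishkin, A. and Pilanci, M. Optimal sets and solution paths of ReLU networks. *ICML*, 2023. arXiv:2306.00119.

Mishkin, A., Sahiner, A., and Pilanci, M. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022. arXiv:2202.01331.

Neyshabur, B., Tomioka, R., and Srebro, N. In search of the real inductive bias: On the role of implicit regularization in deep learning. arXiv:1412.6614, 2014.

Pilanci, M. and Ergen, T. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020. arXiv:2002.10553.

Recht, B., Fazel, M., and Parrilo, P. A. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

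Tibshirani, R. J. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

Wang, Y., Lacotte, J., and Pilanci, M. The hidden convex optimization landscape of regularized two-layer ReLU networks: An exact characterization of optimal solutions. *ICLR*, 2022. arXiv:2006.05900.

Yin, C. and Lesage-Landry, A. Convex training of Lipschitz-regularized shallow neural networks. arXiv:2606.19652, 2026.

## A. Appendix

The proof of Theorem 1 does not use this appendix.

### A.1. Proof of Corollary 2

The constraint set in (9) is closed and contains $0$, so its minimum $g_m$ is attained as in Section 5. For a network of width $m$, at most $m$ of the sets $J_k$ are nonempty, so the tuple (5) has $\|z\|_0\le m$. By (6),

$$
L(\theta)-g_m=\big(G(z)-g_m\big)+\frac\beta2\sum_k\sum_{j\in J_k}\big\|u_j-|\alpha_j|e_k\big\|^2,
$$

and both terms on the right are nonnegative. Applying (8) to a solution of (9) and padding with zero neurons makes both terms zero. Hence $p_m^*=g_m$, and the remaining claims follow from the display.

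To see the splitting description, substitute $u_j=|\alpha_j|e_k$ into (5). This gives $\sum_{j\in J_k}\alpha_j^2=\|z_k\|$. In an optimal network, the neurons of a zero block therefore vanish. Those of a nonzero block equal $\sqrt{t_j}$ times the neuron in (8), where the numbers $t_j=\alpha_j^2/\|z_k\|$ sum to one. ∎

### A.2. The bound $m^*\le n$

We use the standard pruning argument (Tibshirani, 2013; Mishkin & Pilanci, 2023). Let $z$ be optimal with $m^*$ nonzero blocks, and suppose $m^*>n$. Then $\sum_kc_ks_kD_kXz_k=0$ for some nonzero vector $c$ supported on those blocks.

Consider the interval of $t$ on which $1+tc_k\ge0$ for all $k$. On it, the tuple with blocks $(1+tc_k)z_k$ is feasible and has constant prediction, so its objective is affine in $t$. This affine function is minimized at the interior point $t=0$ and is therefore constant. Since $c\ne0$, the interval has a finite endpoint. There we obtain an optimal solution with fewer nonzero blocks, contradicting Theorem 1(c). ∎

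### A.3. Semi-infinite strong duality

For the squared loss, the dual problem of Pilanci and Ergen can be written as

$$
d^*=\max_r\ r^Ty-\tfrac12\|r\|^2\quad\text{s.t.}\quad|r^T(Xu)_+|\le\beta\quad\forall u\in\mathcal B_2 .
$$

We show that $d^*=g^*$ by the usual residual certificate. Let $z$ be optimal for (7), with prediction $\hat y=\sum_ks_k(Xz_k)_+$. For every $r$,

$$
g^*-\Big(r^Ty-\tfrac12\|r\|^2\Big)=\tfrac12\|y-\hat y-r\|^2+\Big(\beta\sum_k\|z_k\|-r^T\hat y\Big).
$$

If $r$ is dual feasible, both terms on the right are nonnegative. Hence $d^*\le g^*$.

Now take $r=y-\hat y$. The first term vanishes. The second is the derivative of $t\mapsto G(tz)$ at its minimizer $t=1$, so it also vanishes.

To check that this $r$ is feasible, let $u\in\mathcal B_2\cap C_k$ and add $tu$ to block $k$, with $t>0$. The new tuple is feasible, so optimality of $z$ gives

$$
0\le-t\,s_kr^T(Xu)_++\tfrac12t^2\|(Xu)_+\|^2+\beta t .
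$$

Dividing by $t$ and letting $t\downarrow0$ yields $s_kr^T(Xu)_+\le\beta$. Every $u\in\mathcal B_2$ lies in a cone listed with both signs, so $r$ is dual feasible and $d^*=g^*$. ∎
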